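\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[The cost of stability in sequential MCMC]{How many moves does a stable sequential MCMC flow need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the limit of infinitely many particles, a sequential MCMC method is a nonlinear flow of probability measures. We ask for the least number of MCMC moves that keeps this flow from amplifying small $\chi^2$ errors by more than a factor $e^{\theta^2}$. For the mean field Ising model with $n$ spins, cooled through its phase transition with Metropolis dynamics, the answer is
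$$\Big(\frac{\sqrt6}{8}+o(1)\Big)\,\frac{n^{3/2}}{\theta}\,\log\frac{\sqrt n}{\theta}$$
in the whole range from bounded to subexponential amplification. The optimal allocation of moves is asymptotically unique, and it gives a vanishing share to the critical window. The upper bound comes from a general stability criterion that is uniform in time and has a sharp constant. For Ising models of bounded degree, order $n^{3/2}$ moves are necessary at every temperature and sufficient at high temperature.
\end{abstract}

\subjclass[2020]{65C05, 60J27, 47D08, 82C20}
\keywords{Sequential Monte Carlo, Feynman--Kac propagator, logarithmic Sobolev inequality, Curie--Weiss model, optimal schedule.}

\maketitle

A sequential MCMC method follows a family $(\mu_t)_{0\le t\le\beta}$ of probability measures with a population of particles. The population is reweighted and resampled as $t$ grows, and each particle makes MCMC moves at a frequency $M_t$. Eberle and Marinelli \cite{EM} showed by Poincar\'e type inequalities that the infinite population limit is stable if $M_t$ is large enough, even for some multimodal measures. Their main example is the mean field Ising model with $n$ spins, where they found order $n^4$ moves per particle to be sufficient. They expected that the exponent could be lowered.
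\smallskip

Many further sufficient conditions have been proved since, see e.g.\ \cite{EM10,EM13,Sch,PJT,MS,LS}. The converse question seems not to have been asked. \emph{How many moves are necessary for a given degree of stability, and at which temperatures must they be made?} An answer requires a lower bound that holds for every schedule $t\mapsto M_t$, and a stability criterion that loses nothing.
\smallskip

We answer the question for the mean field Ising model, including the leading constant. To cross the transition at $t=1$ with errors amplified by at most a constant factor $e^{\theta^2}$, one needs asymptotically
$$\frac{\sqrt6}{16\,\theta}\; n^{3/2}\log n$$
moves. If a factor $n^p$ is tolerated, the number is $\frac{\sqrt6}{16\sqrt p}\,n^{3/2}\sqrt{\log n}$. One might expect the cost to come from the critical window $|t-1|\lesssim n^{-1/2}$, where the energy relaxes most slowly. It does not. Nearly all moves have to be made in the range $n^{-1/2}\ll t-1\ll1$, in equal numbers on all scales of $t-1$.
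\smallskip

The upper bound rests on Gross's method \cite{Gr} of varying the exponent of an $L^p$ norm, which was brought to these flows in \cite{EM10}. We let the exponent grow exponentially, at half the speed that hypercontractivity allows. The error growth caused by reweighting then becomes integrable over arbitrarily long times. For the lower bound we use that the flow is dual to a chain that is being heated, and that this chain lags behind equilibrium. As in \cite{EM}, we study only the flow and not systems of finitely many particles.

\section{Setup}

\subsection{The nonlinear flow}

Let $S$ be a finite set, $\mu$ a probability measure on $S$ with full support, $H:S\to\mathbb R$, and $\mu_t=Z_t^{-1}e^{-tH}\mu$ for $t\ge0$. We write $\E_t$, $\var_t$, $\ent_t$ and $\|\cdot\|_t$ for expectation, variance, entropy and $L^2$ norm under $\mu_t$, and we put $H_t=H-\E_t[H]$. Let $\LL_t$ be Markov generators, continuous in $t$ and reversible w.r.t.\ $\mu_t$, with Dirichlet forms $\EE_t(f,g)=-\E_t[f\LL_tg]$ and $\EE_t(f)=\EE_t(f,f)$. A \emph{schedule} is a continuous function $M:[0,\beta]\to[0,\infty)$. The flow of \cite{EM} is
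$$\Phi_{s,t}\nu=\frac{\nu q_{s,t}}{\nu q_{s,t}(S)},\qquad\text{where}\quad \partial_tq_{s,t}=q_{s,t}(M_t\LL_t-H_t),\quad q_{s,s}=I .$$
It maps $\mu_s$ to $\mu_t$.

Let $P_{s,t}:L^2(\mu_s)\to L^2(\mu_t)$ be the adjoint of $q_{s,t}$, and $\|P_{s,t}\|$ its operator norm. Differentiating $\E_t[f\,P_{s,t}u]=\E_s[u\,q_{s,t}f]$ shows that $u_t=P_{s,t}u$ solves
\begin{equation}\label{eq:heat}
\partial_tu_t=M_t\LL_tu_t,\qquad u_s=u .
\end{equation}
Thus $P_{s,t}$ is the transition matrix of the chain with generators $M_r\LL_r$, run with $r$ decreasing from $t$ to $s$. If $\nu$ has density $g$ w.r.t.\ $\mu_s$, the $\chi^2$ error of $\Phi_{s,t}\nu$ w.r.t.\ $\mu_t$ is
$$\varepsilon_t=\var_t(P_{s,t}g)\,/\,\E_t[P_{s,t}g]^2 .$$

\subsection{The cost of stability}

The \emph{amplification factor} of a schedule is
$$\Lambda(M):=\sup_{0\le s\le t\le\beta}\ \limsup_{\nu\to\mu_s}\frac{\varepsilon_t}{\varepsilon_s}
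=\sup_{0\le s\le t\le\beta}\ \sup_{u\ \text{nonconstant}}\frac{\var_t(P_{s,t}u)}{\var_s(u)} .$$
The quantity that we want to determine is
$$K(\beta,\theta):=\inf\Big\{\int_0^\beta M_t\,dt\ :\ \Lambda(M)\le e^{\theta^2}\Big\}.$$
In our examples $\LL_t$ is a Metropolis generator with proposal rate one, so $\int M_t\,dt$ is the expected number of moves proposed to a particle.

Our lower bounds are proved for $\Lambda(M)$, and our upper bounds for the larger number $\bar\Lambda(M):=\sup_{s\le t}\|P_{s,t}\|^2$. The latter also controls errors that are not infinitesimal. Indeed, $\E_t[P_{s,t}g]=\E_s[g\,q_{s,t}1]$ and $\var_s(q_{s,t}1)\le\bar\Lambda-1$, so that
\begin{equation}\label{eq:nonlin}
\varepsilon_t\le\frac{\bar\Lambda\,\varepsilon_s}{\big(1-\sqrt{(\bar\Lambda-1)\varepsilon_s}\,\big)^2}\qquad\text{if }(\bar\Lambda-1)\varepsilon_s<1 .
\end{equation}

We take the supremum over $s$ because a particle system creates sampling errors at all times. Errors made at time $0$ alone could be removed by mixing well at the start, since $P_{s,t}$ does not increase the supremum norm.

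\subsection{Relation to earlier work}\label{ss:earlier}

We compare with known results in the case of the mean field Ising model with $\beta>1$.

--~The \emph{local criterion} of \cite[Theorem 8]{EM} cannot certify bounded amplification with fewer than order $n^2$ moves, even with optimal constants; see Remark \ref{rmk:main}\,(iii). The conditions in \cite{EM10,EM13} contain constants of the same type.

--~The \emph{multimodal bounds} in \cite{Sch,PJT,MS,LS} concern particle systems in discrete time. They use a ladder of measures with bounded density ratios, and local mixing at every level. Here such a ladder has at least order $n$ levels, and local mixing takes at least order $n$ moves, which again gives $n^2$.

--~\emph{Relaxation times at a fixed temperature} are known up to constants from \cite{LLP,DLP}. Simulated annealing, which is a different flow, has recently been analyzed for this model in \cite{He}.

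--~The rule ``frequency of moves proportional to relaxation time times standard deviation of the energy'' is the heuristic of \emph{constant thermodynamic speed}, proposed for simulated annealing by Nulton and Salamon \cite{NS}. Theorems \ref{thm:upper} and \ref{thm:main} give a rigorous form of this rule for the sequential flow, and a case in which it is exactly optimal.

\section{Main results}

\subsection{Stability based on logarithmic Sobolev inequalities}

Call a set $\CC$ of strictly positive functions \emph{invariant} if it contains $1$ and is preserved by all $P_{s,t}$, all $q_{s,t}$, and the maps $f\mapsto cf^p$ with $c,p>0$. The set of all positive functions is an example. We use the inequality
\begin{equation}\label{eq:LS}
\ent_t(f^2)\le2\tau_t\,\EE_t(f)+\eta\,\E_t[f^2]\qquad\forall f\in\CC .
\end{equation}

\begin{thm}\label{thm:upper}
Let $\CC$ be invariant, $\theta>0$, $\eta\ge0$, and let $\sigma_t,b_t>0$ be bounded and piecewise continuous. Suppose that for every $t\in[0,\beta]$, \eqref{eq:LS} holds and
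$$\var_r(H)\le\sigma_t^2\qquad\text{for }t\le r\le t+1/b_t .$$
If
\begin{equation}\label{eq:crit}
M_t\ \ge\ \tau_t\Big(\frac{\sigma_t}{\theta}+2b_t\Big)\qquad\forall t\in[0,\beta],
\end{equation}
then $\bar\Lambda(M)\le e^{\theta^2+2\eta}$.
\end{thm}

Neither the condition nor the bound involves the length of the time interval, and $H$ enters only through its variance. We shall see that the coefficient of $\tau_t\sigma_t/\theta$ in \eqref{eq:crit} cannot be lowered.

\subsection{A necessary condition}

In a stable flow, a function whose variance grows strongly with $t$ must be changed appreciably by the moves.

\begin{thm}\label{thm:lower}
For every schedule, every $u:S\to\mathbb R$ and $0\le s\le t\le\beta$,
$$\var_t(u)^{1/2}\ \le\ \Lambda(M)^{1/2}\Big(\var_s(u)^{1/2}+\int_s^tM_r\,\|\LL_ru\|_r\,dr\Big).$$
\end{thm}

\subsection{Example 1: Ising models of bounded degree}

In both examples $S=\{-1,1\}^n$ and $\mu$ is uniform. We use the Metropolis generator
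$$\LL_tf(x)=\frac1n\sum_{i=1}^n\min\Big(1,\frac{\mu_t(x^i)}{\mu_t(x)}\Big)\nabla_if(x),\qquad \nabla_if(x)=f(x^i)-f(x),$$
where $x^i$ is $x$ with spin $i$ flipped. First let $H(x)=-\sum_{\{i,j\}}x_ix_j$, summed over the edges of a graph whose degrees lie between $1$ and $D$.

\begin{thm}\label{thm:graph}
Fix $D$ and $\beta,\theta>0$, and let $n$ be large.

(i) $K(\beta,\theta)\ge c\,n^{3/2}$, with $c>0$ depending only on $D,\beta,\theta$.

(ii) Suppose that for some fixed $C_0$ and $\beta'>\beta$, \eqref{eq:LS} holds for all positive $f$ and all $t\le\beta'$ with $\tau_t=C_0n$ and $\eta=0$. Then $K(\beta,\theta)=O(n^{3/2})$.
\end{thm}

For $D\ge3$ the hypothesis of (ii) holds whenever $(D-1)\tanh\beta'<1$. It follows from the approximate tensorization of entropy, with a constant independent of $n$, proved in \cite{CLV}.

\subsection{Example 2: The mean field Ising model}

Now let
$$H=-\frac n2\,m^2,\qquad m(x)=\frac1n\sum_{i=1}^nx_i .$$
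We fix $\beta$ and let $n\to\infty$. The tolerance $\theta=\theta_n$ may depend on $n$, subject to
$$\theta_0:=\inf_n\theta_n>0,\qquad \omega:=\frac{\theta}{\sqrt n}\to0 .$$
For $t>1$ put
$$M_t^*:=\frac{\sqrt6}{8}\cdot\frac{n}{\omega\,(t-1)} .$$
The following theorem is our main result.

\begin{thm}\label{thm:main}
(i) For all $\beta,\alpha>0$ there are $C,L,\delta_0>0$ such that, for large $n$, $\bar\Lambda(M)\le e^{\theta^2}$ holds whenever
$$M_t\ \ge\ \begin{cases}Cn/\max(1-t,\omega)^2&\text{for }t\le1+L\omega,\\ (1+\alpha)M_t^*&\text{for }1+L\omega<t\le1+\delta_0,\\ Cn/\omega&\text{for }t>1+\delta_0 .\end{cases}$$

(ii) Let $\beta>1$ and $0<a_1<a_2<1$. Every sequence of schedules with $\Lambda(M)\le e^{\theta^2}$ satisfies
\begin{equation}\label{eq:alloc}
\int_{1+\omega^{a_2}}^{1+\omega^{a_1}}M_t\,dt\ \ge\ (1-o(1))\int_{1+\omega^{a_2}}^{1+\omega^{a_1}}M^*_t\,dt .
\end{equation}

(iii) For every $\beta>1$,
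\begin{equation}\label{eq:main}
K(\beta,\theta)\ \sim\ \frac{\sqrt6}{8}\,\frac{n^{3/2}}{\theta}\,\log\frac{\sqrt n}{\theta} .
\end{equation}
If schedules with $\Lambda(M)\le e^{\theta^2}$ attain \eqref{eq:main}, then the two integrals in \eqref{eq:alloc} are asymptotically equal for all $a_1,a_2$.
\end{thm}

For fixed $\theta$, we also find the order of the cost at the remaining temperatures, and the least constant frequency that gives stability.

\begin{thm}\label{thm:rest}
Fix $\theta>0$.

(i) $K(\beta,\theta)\asymp n$ for $0<\beta<1$, and $K(1,\theta)\asymp n^{3/2}$.

(ii) For $\beta\ge1$ there are $c,C>0$ such that, for large $n$, $\min_tM_t\ge Cn^2$ implies $\bar\Lambda(M)\le e^{\theta^2}$, while $\Lambda(M)\le e^{\theta^2}$ implies $\max_tM_t\ge cn^2$.
\end{thm}

\begin{rmk}\label{rmk:main}
(i) With $\theta=1/3$, \eqref{eq:nonlin} gives $\varepsilon_t\le e^2\varepsilon_s$ for all $s\le t$ whenever $\varepsilon_s\le1$. For $s=0$ this is the conclusion of \cite[Theorem 14]{EM}. It now takes $O(n^{3/2}\log n)$ moves instead of $O(n^4)$.

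(ii) The instability behind \eqref{eq:alloc} is visible in a simple observable. In the proof, the amplified error appears in the relative weight of the two phases $\{m>0\}$ and $\{m<0\}$.

(iii) The bound of \cite[Theorem 8]{EM} on $\log(\varepsilon_\beta/\varepsilon_0)$ is at least $\int\hat B_t/M_t\,dt$, where $\hat B_t$ is a local Poincar\'e type constant. For the decomposition into the two phases, testing with $f=H$ gives $\hat B_t\ge\var_t(H)^2/\EE_t(H)$. Since $\EE_t(H)\le2$, Lemma \ref{lem:static} shows that this is at least $cn^2$ on a fixed interval to the right of $1$. By Cauchy--Schwarz, that bound stays of order one only if $\int M_t\,dt\gtrsim n^2$.

(iv) The leading term of the schedule in Theorem \ref{thm:main}\,(i) is $\tau_t\sigma_t/\theta$. Hence Theorem \ref{thm:upper} with a coefficient below one in front of this term would contradict \eqref{eq:alloc}.

(v) We do not identify the leading constants for $\beta\le1$ or in Theorem \ref{thm:graph}.
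\end{rmk}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

Fix $s$ and $u\in\CC$, and let $u_r=P_{s,r}u$. Put
$$\lambda_r=\frac{\sigma_r}\theta+2b_r,\qquad p(r)=1+\exp\int_s^r\lambda_{r'}\,dr' ,$$
so that $p(s)=2$ and $p'=(p-1)\lambda_r$. Let $f=u_r^{p/2}/\E_r[u_r^p]^{1/2}\in\CC$ and $E=\ent_r(f^2)$. By \eqref{eq:heat} and $\partial_r\mu_r=-H_r\mu_r$,
\begin{equation}\label{eq:gross}
\frac{d}{dr}\log\|u_r\|_{L^{p}(\mu_r)}=\frac{p'}{p^2}E-M_r\frac{\EE_r(u_r^{p-1},u_r)}{\E_r[u_r^p]}-\frac1p\,\E_r[H_rf^2].
\end{equation}
Recall the Stroock--Varopoulos inequality $\EE_r(u^{p-1},u)\ge4(p-1)p^{-2}\EE_r(u^{p/2})$, see \cite{DSC}. Together with \eqref{eq:crit} and \eqref{eq:LS}, it bounds the second term of \eqref{eq:gross}, including its sign, by $-2p'p^{-2}(E-\eta)$.

The function $a\mapsto\log\E_r[e^{-aH_r}]$ and its derivative vanish at $0$, and its second derivative is $\var_{r+a}(H)$. Hence the entropy inequality gives
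$$-\E_r[H_rf^2]\le\frac Ea+\frac{a\sigma_r^2}2\qquad\text{for }0<a\le1/b_r .$$
With $1/a=b_r+\sigma_r/\sqrt{2E}$ we get $-\E_r[H_rf^2]\le b_rE+\sigma_r\sqrt{2E}$, which also holds if $E=0$. Since $1/p\le2(p-1)/p^2$ for $p\ge2$, \eqref{eq:gross} is at most
$$\sigma_r\Big(\frac{\sqrt{2E}}{p}-\frac{p-1}{\theta p^2}E\Big)+\frac{2\eta p'}{p^2}
\ \le\ \frac{\sigma_r\theta}{2(p-1)}+\frac{2\eta p'}{p^2}
\ \le\ \Big(\frac{\theta^2}{2(p-1)^2}+\frac{2\eta}{p^2}\Big)p' .$$
The integral of the last bracket over $p\in[2,\infty)$ is $\theta^2/2+\eta$. As $p(t)\ge2$, we obtain
\begin{equation}\label{eq:cone}
\|P_{s,t}u\|_t^2\le e^{\theta^2+2\eta}\,\|u\|_s^2\qquad\forall u\in\CC .
\end{equation}

The matrix $T=q_{s,t}P_{s,t}$ has nonnegative entries and is positive semidefinite on $L^2(\mu_s)$. By the Perron--Frobenius theorem, its top eigenspace contains a nonzero nonnegative function, so it is not orthogonal to $1$. The Rayleigh quotients of $T^k1$ therefore converge to $\|T\|=\|P_{s,t}\|^2$. Since $T^k1\in\CC$, the claim follows from \eqref{eq:cone}.\hfill$\square$

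\subsection{Proof of Theorem \ref{thm:lower}}

By \eqref{eq:heat}, $\partial_rP_{r,t}=-M_rP_{r,t}\LL_r$. Hence
$$u=P_{s,t}u-\int_s^tM_r\,P_{r,t}\LL_ru\,dr .$$
Apply the seminorm $\var_t(\cdot)^{1/2}$ and the definition of $\Lambda(M)$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:graph}}

(i) Choose an independent set $I$ with $|I|\ge n/(D+1)$. Given the spins outside $I$, the variance of $H$ under $\mu_r$ is $\sum_{i\in I}h_i^2/\cosh^2(rh_i)$, where $h_i$ is the sum of the spins adjacent to $i$. For $r\le\beta+1$, the probability that all these spins equal $1$ is bounded below. Thus
$$(\log Z_r)''=\var_r(H)\ge c_0n\qquad\text{for }r\le\beta+1 .$$

Let $\Lambda(M)\le e^{\theta^2}$. Take $a=\ell/\sqrt n$, $t=s+a\le\beta$ and $u=e^{-aH}$. Then $\|u\|_r^2=Z_{r+2a}/Z_r$ increases with $r$, and the convexity bound gives
$$\|u\|_s^2\le e^{-2c_0\ell^2}\|u\|_t^2,\qquad \E_t[u]^2\le e^{-c_0\ell^2}\|u\|_t^2 .$$
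For a large constant $\ell$, Theorem \ref{thm:lower} therefore yields
\begin{equation}\label{eq:win}
\int_s^tM_r\|\LL_ru\|_r\,dr\ \ge\ \tfrac12e^{-\theta^2/2}\|u\|_t .
\end{equation}

Write $\LL_ru=n^{-1}u\sum_iw_i$, where $w_i=c_i(e^{-a\nabla_iH}-1)=O(a)$ and $c_i$ is the acceptance probability at time $r$. By detailed balance, $c_i\nabla_iH$ has conditional mean zero under $\mu_r$ given $(x_j)_{j\ne i}$. So the conditional mean of $w_i$ under $\mu_{r+2a}$ is $O(a^2)$. After these means are subtracted, $w_i$ and $w_j$ are orthogonal in $L^2(\mu_{r+2a})$ unless $i$ and $j$ are equal or adjacent. Hence
$$\|\LL_ru\|_r=\frac{\|u\|_r}{n}\Big\|\sum_iw_i\Big\|_{r+2a}\le\frac{C(\sqrt n\,a+na^2)}{n}\,\|u\|_t .$$
By \eqref{eq:win}, $\int_s^tM_r\,dr\ge cn$. Now sum over $\lfloor\beta/a\rfloor$ disjoint intervals.

(ii) The hypothesis implies the Poincar\'e inequality with constant $C_0n$, so $\var_r(H)\le C_0n\,\EE_r(H)\le2D^2C_0n$ for $r\le\beta'$. Apply Theorem \ref{thm:upper} with $b_t=1/(\beta'-\beta)$.\hfill$\square$

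\subsection{Equilibrium estimates for the mean field model}

Say that a probability measure on an interval satisfies $\mathrm{LS}(\rho)$ if $\ent(G^2)\le\frac2\rho\E[G'^2]$ for all smooth $G$. We use three standard facts \cite[Chapter 5]{BGL}.
\begin{itemize}
\item A density $e^{-V}$ with $V''\ge\rho>0$ satisfies $\mathrm{LS}(\rho)$ (Bakry--\'Emery).
\item Adding a bounded function $\chi$ to $V$ turns $\mathrm{LS}(\rho)$ into $\mathrm{LS}(\rho e^{-\operatorname{osc}\chi})$ (Holley--Stroock).
\item $\mathrm{LS}(\rho)$ implies that the centered coordinate is sub-Gaussian with variance parameter $1/\rho$ (Herbst).
\end{itemize}

From now on $\xi$ is a standard normal variable independent of everything else. For $x\sim\mu_t$, let $\varphi=tm+\sqrt{t/n}\,\xi$ be the Hubbard--Stratonovich field. Given $\varphi$, the spins are independent with mean $\tanh\varphi$. We call their law $\mu^\varphi$. For $t>0$ the law $\pi_t$ of $\varphi$ has density proportional to $e^{-nU}$, where
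$$U(\varphi)=\frac{\varphi^2}{2t}-\log\cosh\varphi,\qquad U''(\varphi)=\frac1t-1+\tanh^2\varphi .$$
Note that $0\le U'''(\varphi)\le2\varphi$ for $\varphi\ge0$.

For $t=1+\delta>1$, let $m_t$ be the positive root of $\tanh(tm)=m$. Then $\varphi_t=tm_t$ minimizes $U$. As $\delta\to0$,
\begin{equation}\label{eq:mt}
m_t^2\sim3\delta,\qquad U''(\varphi_t)\sim2\delta,\qquad \frac{dm_t}{dt}=O(\delta^{-1/2}).
\end{equation}
Moreover $\varphi_t^2\asymp U''(\varphi_t)\asymp\delta$ for $1<t\le\beta+1$. Put $d_t=\max(|t-1|,n^{-1/2})$. The next lemma is a near-critical version of classical facts \cite{EN}.

\begin{lemma}\label{lem:static}
(i) Fix $L\ge1$. For large $n$ and $0<t\le1+Ln^{-1/2}$, the measure $\pi_t$ satisfies $\mathrm{LS}(cnd_t)$, and $\E_t[m^6]\le C(nd_t)^{-3}$, with $c,C$ depending only on $L$. Also $\E_1[m^2]\ge cn^{-1/2}$.

(ii) Let $t=1+\delta\in(1,\beta+1]$ depend on $n$, with $n\delta^2\to\infty$. Then $\sqrt{nU''(\varphi_t)}\,(|\varphi|-\varphi_t)$ converges to $\xi$ in law and with all moments. If also $\delta\to0$, the same holds for $\sqrt{2n\delta}\,(|m|-m_t)$, and $\var_t(H)\sim\frac32n$.

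(iii) For large $n$, $\var_t(H)\le Cn$ for $t\le\beta+1$, and $\var_t(H)\le C(1-t)^{-2}$ for $t<1$.
\end{lemma}

\begin{proof}
(i) If $t\le1-n^{-1/2}$, then $nU''\ge nd_t$. Otherwise fix a bounded $C^2$ function $\chi$ with $\chi''\ge-1$ everywhere and $\chi''(y)\ge L+1$ for $y^2\le2L+4$. For large $n$, the second derivative of $nU(\varphi)+\chi(n^{1/4}\varphi)$ is at least $\sqrt n$. This proves $\mathrm{LS}(cnd_t)$.

Since $tm=\E[\varphi\,|\,x]$ and $\varphi$ is centered, the moment bound follows for $t\ge1/2$. It extends to smaller $t$ because $\E_t[m^6]$ increases with $t$. At $t=1$ we have $0\le U\le\varphi^4/12$, so the density of $\pi_1$ is $O(n^{1/4})$. Hence $\E_1[m^2]=\E[\varphi^2]-1/n\ge cn^{-1/2}$.

(ii) We claim that $U(\varphi)-U(\varphi_t)\ge c\delta(\varphi-\varphi_t)^2$ for $\varphi\ge0$. For $\varphi\ge\varphi_t$ this holds since $U''$ increases. For $\varphi\le\varphi_t$,
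$$-U'(\varphi)=\varphi\Big(\frac{\tanh\varphi}{\varphi}-\frac{\tanh\varphi_t}{\varphi_t}\Big)\ge c\,\varphi\,(\varphi_t^2-\varphi^2),$$
and integration gives $U(\varphi)-U(\varphi_t)\ge\frac c4(\varphi_t^2-\varphi^2)^2$, which suffices. In the variable $y=\sqrt{nU''(\varphi_t)}(\varphi-\varphi_t)$, the bound on $U'''$ shows that $n(U-U(\varphi_t))\to y^2/2$ pointwise. Dominated convergence gives the first assertion.

Let $\Delta=|m|-m_t$. Then $t\Delta$ differs from $|\varphi|-\varphi_t$ by at most $\sqrt{t/n}\,|\xi|$. Thus $\E_t[\Delta^4]=O((n\delta)^{-2})$, and for $\delta\to0$ the limit theorem for $\Delta$ follows. Finally,
\begin{equation}\label{eq:Hexp}
H+\tfrac n2m_t^2=-nm_t\Delta-\tfrac n2\Delta^2,
\end{equation}
and the last term has $L^2$ norm $O(1/\delta)=o(\sqrt n)$. By \eqref{eq:mt}, $\var_t(H)\sim\frac32n$ if $\delta\to0$.

(iii) By \eqref{eq:Hexp}, $\var_t(H)=O(n)$ along every sequence as in (ii). So the bound holds uniformly for $t-1\ge Ln^{-1/2}$ if $L$ is large. For the remaining $t$, (i) gives $\var_t(H)\le C/d_t^2$.
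\end{proof}

\subsection{Proof of Theorem \ref{thm:main}\,(i)}

Let $\CC$ be the set of positive nondecreasing functions of $|m|$. Under $\LL_t$, the process $|m|$ is a birth and death chain in continuous time, so $e^{a\LL_t}$ preserves $\CC$ for $a\ge0$. So does multiplication by $e^{-aH_t}$. By the product formula, $\CC$ is invariant. The restriction to $\CC$ lets us discard the region near the saddle $m=0$, at the price of a small defect $\eta$.

\begin{lemma}\label{lem:LS}
For $\alpha\in(0,1)$ there are $C,L,\delta_0>0$ such that, for large $n$ and all $t\le\beta$, \eqref{eq:LS} holds with
$$\eta=\alpha\theta^2,\qquad\tau_t=\frac{Cn}{\max(|t-1|,\omega)} .$$
For $L\omega\le t-1\le\delta_0$, it also holds with $\tau_t=(1+\alpha)\,n/(4(t-1))$.
\end{lemma}

\begin{proof}
We condition on $\varphi$, following Bauerschmidt and Bodineau \cite{BB}. For $f\in\CC$ and $G(\varphi)=\mu^\varphi(f^2)^{1/2}$,
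\begin{equation}\label{eq:dec}
\ent_t(f^2)=\int\ent_{\mu^\varphi}(f^2)\,d\pi_t+\ent_{\pi_t}(G^2).
\end{equation}
Every measure on two points satisfies $\ent(f^2)\le\frac12(f(1)-f(-1))^2$, see \cite[Appendix]{DSC}. By tensorization, the first term of \eqref{eq:dec} is at most $\frac12\sum_i\E_t[(\nabla_if)^2]\le ne^{2t}\EE_t(f)$. This settles $t=0$, where $\varphi=0$.

Let $p_\pm=(1\pm\tanh\varphi)/2$, and let $f_{i,\pm}$ be $f$ with spin $i$ set to $\pm1$. Then
$$GG'=p_+p_-\sum_i\mu^\varphi(f_{i,+}^2-f_{i,-}^2),\qquad p_+p_-(f_{i,+}+f_{i,-})^2\le p_+f_{i,+}^2+p_-f_{i,-}^2 .$$
Cauchy--Schwarz gives $G'^2\le np_+p_-\sum_i\mu^\varphi((\nabla_if)^2)$. Equivalently,
$$\frac{G'(\varphi)^2}{1+|\tanh\varphi|}\le\frac n2\sum_{\{x,y\}}\min(\mu^\varphi(x),\mu^\varphi(y))\,(f(x)-f(y))^2,$$
summed over the edges of the cube. The same sum for $\mu_t$ equals $n\EE_t(f)$. By concavity of the minimum,
\begin{equation}\label{eq:G}
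\int\frac{G'^2}{1+|\tanh\varphi|}\,d\pi_t\le\frac{n^2}{2}\,\EE_t(f).
\end{equation}

The law of $|m|$ under $\mu^\varphi$ has density proportional to $\cosh(n\varphi|m|)$ w.r.t.\ its law under $\mu$. These laws have monotone likelihood ratios, so the even function $G$ is nondecreasing in $|\varphi|$. Let $A=\{|\varphi|\ge\bar\varphi\}$ with $\bar\varphi>0$, and normalize $\pi_t(G^2)=1$. Then $\bar g:=\pi_t(G^2|A)\le1/\pi_t(A)$, and $G^2\le\bar g$ outside $A$. Hence
\begin{equation}\label{eq:cut}
\ent_{\pi_t}(G^2)=\pi_t\Big(G^2\log\frac{G^2}{\bar g}\Big)+\log\bar g\le\pi_t(A)\ent_{\pi_t(\cdot|A)}(G^2)+\log\frac1{\pi_t(A)} .
\end{equation}

Assume $U''(\bar\varphi)>0$. On $[\bar\varphi,\infty)$ introduce a coordinate $y$ by $dy=(1+\tanh\varphi)^{1/2}d\varphi$. The density in this coordinate is proportional to $e^{-V}$, with $V=nU+\frac12\log(1+\tanh\varphi)$. Put $k=(1-\tanh\varphi)/2$. Using $U'\le\varphi U''$, we find
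$$\frac{d^2V}{dy^2}=\frac{n(U''-kU')+k'-k^2}{1+\tanh\varphi}\ \ge\ nJU''-1,\qquad J:=\frac{1-k\varphi}{1+\tanh\varphi} .$$
Here $J\ge1/4$, and $J\to1$ as $\varphi\to0$. Let $\rho=n\inf_{\varphi\ge\bar\varphi}JU''-1$. If $\rho>0$, the Bakry--\'Emery criterion and \eqref{eq:dec}--\eqref{eq:cut} give \eqref{eq:LS} with
\begin{equation}\label{eq:tau}
2\tau_t=ne^{2t}+\frac{n^2}{\rho},\qquad\eta=\log\frac1{\pi_t(A)} .
\end{equation}
We now distinguish three cases.

\emph{(a) $\delta=t-1\ge L_1n^{-1/2}$.} Define $\bar\varphi\in(0,\varphi_t)$ by $U''(\bar\varphi)=(1-\alpha/3)U''(\varphi_t)$. The bound on $U'''$ gives $\varphi_t-\bar\varphi\ge c\alpha\sqrt\delta$. By Lemma \ref{lem:static}\,(ii), $\eta\le\alpha\theta_0^2$ if the constant $L_1$ is large. We always have $\rho\ge cn\delta$, so $\tau_t\le Cn/\delta$.

As $\delta\to0$, we have $J=1-o(1)$ for $\varphi\le\delta^{1/4}$, while $JU''\ge c\sqrt\delta$ for $\varphi\ge\delta^{1/4}$. Thus $\rho\ge(1-\alpha/3-o(1))\,2n\delta$. This gives the second assertion, with $L=L_1/\theta_0$ and $\delta_0$ small.

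\emph{(b) $t-1<L_1n^{-1/2}$.} Lemma \ref{lem:static}\,(i), \eqref{eq:dec} and \eqref{eq:G} give \eqref{eq:LS} with $\eta=0$ and $\tau_t=Cn/d_t$.

Cases (a) and (b) prove the first assertion if $d_t\ge\omega':=c_1\sqrt\alpha\,\omega$, where $c_1$ is a small absolute constant. One case remains.

\emph{(c) $d_t<\omega'$.} Then $|t-1|<\omega'$ and $n\omega'^2>1$. Take $\bar\varphi=2\sqrt{\omega'}$. For large $n$ we have $U''(\bar\varphi)\ge2\omega'$, so $\rho\ge n\omega'/4$ and $\tau_t\le Cn/\omega$. On $[0,2\bar\varphi]$ the oscillation of $U$ is at most $C_2\omega'^2$, with $C_2$ absolute. Comparing the two halves of this interval gives
$$\eta\le\log\big(1+e^{C_2n\omega'^2}\big)\le(C_2+1)n\omega'^2\le\alpha\theta^2$$
if $c_1$ is small.
\end{proof}

We may assume $\alpha<1/4$. Apply Theorem \ref{thm:upper} with the constants of Lemma \ref{lem:LS} and with $\theta'=\theta\sqrt{1-2\alpha}$ in place of $\theta$, so that $\theta'^2+2\eta=\theta^2$.

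For $t\le1-\omega$, take $b_t=2/(1-t)$ and $\sigma_t=C/(1-t)$, as allowed by Lemma \ref{lem:static}\,(iii). The right side of \eqref{eq:crit} is then $O(n/(1-t)^2)$.

For $t>1-\omega$, take $b_t=\alpha/\omega$ and $\sigma_t=C\sqrt n$. The right side of \eqref{eq:crit} is $O(\tau_t/\omega)$. This is $O(n/\omega^2)$ throughout, and $O(n/\omega)$ for $t>1+\delta_0$.

Finally, enlarge $L$ and decrease $\delta_0$ if necessary. For $L\omega<t-1\le\delta_0$, Lemma \ref{lem:static}\,(ii) then allows $\sigma_t=(1+\alpha)\sqrt{3n/2}$. The right side of \eqref{eq:crit} becomes
$$(1+O(\alpha))\,\frac{n}{4(t-1)}\cdot\frac{\sqrt{3/2}}{\omega}=(1+O(\alpha))\,M_t^* .$$
Since $\alpha$ is arbitrary, the proof is complete.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}\,(ii) and (iii)}

Under $\LL_r$, the magnetization jumps by $\pm2/n$ at rates $\lambda_\pm=\frac{1\mp m}2\min(1,e^{\pm2rm+2r/n})$. With $F_r(m)=\tanh(rm)-m$,
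\begin{equation}\label{eq:rates}
\begin{aligned}
\lambda_+-\lambda_-&=\tfrac12\big(1+e^{-2r|m|}\big)F_r(m)+O(1/n),\\
\lambda_++\lambda_-&=1+O(|m|+1/n).
\end{aligned}
\end{equation}
Let $\bar\sigma=\sqrt{3n/2}$ and fix $\ell>2$. We claim that for large $n$, every interval $[s,t]\subset[1+\omega^{a_2},1+\omega^{a_1}]$ of length $\ell\theta/\bar\sigma$ satisfies
\begin{equation}\label{eq:claim}
\int_s^tM_r\,dr\ \ge\ (\ell-2)\,\frac{n}{4(s-1)} .
\end{equation}
The right side is at least $(1-2/\ell)\int_s^tM_r^*\,dr$. Sum over consecutive intervals. The piece left over contributes $O(n/\omega^{a_2})=o(n/\omega)$ to the integral of $M^*$, so \eqref{eq:alloc} follows on letting $\ell\to\infty$.

Suppose that \eqref{eq:claim} fails along a subsequence, and put $\delta=s-1$. Then $\delta\to0$ and $\theta/(\sqrt n\,\delta)\to0$. We construct an error that is amplified by more than $e^{\theta^2}$.
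\medskip

\noindent\emph{Step 1: Rescaling.} Write $r=s+v/\bar\sigma$ with $0\le v\le\ell\theta$, and put
$$Y=\sqrt{2n\delta}\,(m-m_s),\qquad h=\sqrt{8\delta/n},\qquad\zeta=1+|Y|/\theta .$$
The jumps of $Y$ have size $h$. Equation \eqref{eq:heat} becomes $\partial_vu=\gamma(v)\tilde\LL_vu$, where
$$\tilde\LL_v=\frac2{h^2}\LL_r,\qquad\gamma(v)=\frac{4\delta}{n\bar\sigma}M_r,\qquad\int_0^{\ell\theta}\gamma\,dv<\ell-2 .$$
All estimates below are uniform in $v$ and in $x\in S$.

We have $|m|=O(\sqrt\delta\,\zeta)$, and $h\theta\zeta=o(1)$ because $h|Y|\le8\delta$. Moreover $F_s(m_s)=0$, $F_s'(m_s)\sim-2\delta$, $F_s''(m)=O(|m|)$, and
$$F_r(m)-F_s(m)=(r-s)\big((1+o(1))\sqrt{3\delta}+O(|m-m_s|)\big).$$
Taylor's formula therefore gives
\begin{equation}\label{eq:F}
\begin{aligned}
\frac2hF_r(m)&=-(1+o(1))Y+(1+o(1))v+O\Big(\frac{Y^2+v|Y|}{\sqrt n\,\delta}+\frac{|Y|^3}{n\delta^2}\Big)\\
&=-(Y-v)+o(\theta\zeta^3).
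\end{aligned}
\end{equation}

\noindent\emph{Step 2: Gaussian test functions.} Consider functions
\begin{equation}\label{eq:class}
\psi(y)=e^{-k_2y^2+k_1y+k_0},\qquad C^{-1}\le k_2\le C,\quad|k_1|\le C\theta,\quad|k_0|\le C\theta^2,
\end{equation}
for an arbitrary fixed $C$. Let $\mathcal A_v\psi=\psi''-(y-v)\psi'$. Within distance $h$ of $Y$ we have $|\psi^{(j)}|=O((\theta\zeta)^j\psi(Y))$ for $j\le3$. By \eqref{eq:rates}, \eqref{eq:F} and Taylor's formula,
$$\tilde\LL_v[\psi(Y)]-(\mathcal A_v\psi)(Y)=o(\theta^2)\,\zeta^5\psi(Y).$$
Once $\zeta$ exceeds a constant, $\psi(Y)\le e^{-c\theta^2\zeta^2}$. Hence $\zeta^5\psi(Y)\le C_R(\psi(Y)+e^{-R\theta^2})$ for each fixed $R$. Also $\zeta\to\infty$ uniformly on $\{m\le0\}$. If $R=R_n\to\infty$ slowly enough, we thus have
\begin{align}
\big|\tilde\LL_v[\psi(Y)]-(\mathcal A_v\psi)(Y)\big|&\le o(\theta^2)\big(\psi(Y)+e^{-R\theta^2}\big)\quad\text{on }S,\label{eq:gen}\\
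\psi(Y)&\le e^{-R\theta^2}\quad\text{on }\{m\le0\}.\label{eq:neg}
\end{align}

Next we show that
\begin{equation}\label{eq:int}
\E_r[\psi(Y)]=\tfrac12\,e^{o(\theta^2)}\,\E[\psi(v+\xi)] .
\end{equation}
Let $y$ be a value of $Y$ with $|y|\le R\theta$, and $m$ the corresponding magnetization. If $R$ grows slowly enough, \eqref{eq:F} gives
\begin{align*}
\log\frac{\mu_r(Y=y+h)}{\mu_r(Y=y)}&=2(rm-\artanh m)+O(1/n)\\
&=(2+o(1))F_r(m)+O(1/n)=-h\big(y-v+o(\theta/R)\big).
\end{align*}
So on this range, $\mu_r(Y=y)$ is proportional to $e^{-(y-v)^2/2+o(\theta^2)}$. By \eqref{eq:mt}, $\sqrt{2n\delta}\,(m_r-m_s)=O(\theta)$. Hence the range has probability $\frac12+o(1)$ by Lemma \ref{lem:static}\,(ii) and symmetry. This fixes the normalization:
$$\mu_r(Y=y)=\frac{h}{2\sqrt{2\pi}}\,e^{-(y-v)^2/2+o(\theta^2)}\qquad(|y|\le R\theta).$$
Both $\psi$ and the Gaussian density vary by a factor $1+o(1)$ over a step $h$. Outside the range we have $\psi\le e^{-cR^2\theta^2}$, whereas $\E[\psi(v+\xi)]\ge e^{-O(\theta^2)}$. This proves \eqref{eq:int}.
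\medskip

\noindent\emph{Step 3: The lag.} Define
$$w(v)=\int_v^{\ell\theta}\exp\Big(-\int_v^{v'}\gamma\Big)\,dv' .$$
In the Gaussian approximation, this is the number of standard deviations by which the chain heated from $\mu_t$ lags behind $\mu_r$. We have $w'=\gamma w-1$ and $w(\ell\theta)=0$. Hence $\ell\theta=w(0)+\int\gamma w\,dv\le(\ell-1)\max w$. Choose $v_0$ such that
\begin{equation}\label{eq:lag}
\frac{\ell}{\ell-1}\,\theta\ \le\ w_0:=w(v_0)\ \le\ \ell\theta ,
\end{equation}
and let $r_0=s+v_0/\bar\sigma$. For a small constant $\kappa>0$ and $v\ge v_0$, put
\begin{gather*}
\psi(y)=e^{w_0(y-v_0)-\kappa(y-v_0)^2},\qquad\psi_v(y)=\E\Big[\psi\big(\varrho_vy+z_v+\sqrt{1-\varrho_v^2}\,\xi\big)\Big],\\
\varrho_v=\exp\Big(-\int_{v_0}^v\gamma\Big),\qquad z_v=\int_{v_0}^v\gamma(v')\,\varrho_{v'}\,v'\,dv' .
\end{gather*}
Differentiation gives $\partial_v\psi_v=\gamma\mathcal A_v\psi_v$, and $\psi_{v_0}=\psi$. Since $e^{-\ell}\le\varrho_v\le1$ and $0\le z_v\le\ell\theta$, the functions $\psi_v$ and $\psi^2$ are of the form \eqref{eq:class} with a common $C$. Since $\frac{d}{dv}(\varrho_vv+z_v)=\varrho_v$,
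\begin{equation}\label{eq:mean}
\E[\psi_{\ell\theta}(\ell\theta+\xi)]=\E[\psi(v_0+w_0+\xi)] .
\end{equation}

\noindent\emph{Step 4: The amplified error.} Let $\chi_v=\psi_v(Y)+e^{-R\theta^2}$. By \eqref{eq:gen},
$$|\partial_v\chi_v-\gamma\tilde\LL_v\chi_v|\le\alpha_n\theta^2\gamma\,\chi_v\qquad\text{with }\alpha_n\to0 .$$
So $\chi_v\exp(\pm\alpha_n\theta^2\int_{v_0}^v\gamma)$ are a supersolution and a subsolution of \eqref{eq:heat}. The maximum principle gives
$$P_{r_0,t}\chi_{v_0}=e^{o(\theta^2)}\chi_{\ell\theta}\qquad\text{uniformly on }S .$$

Take $u(x)=\chi_{v_0}(x)-\chi_{v_0}(-x)=\psi(Y(x))-\psi(Y(-x))$. By \eqref{eq:int},
$$\var_{r_0}(u)\le2\,\E_{r_0}[\psi(Y)^2]\le e^{o(\theta^2)}\E[e^{2w_0\xi}]=e^{2w_0^2+o(\theta^2)} .$$
On the other hand, $P_{r_0,t}$ commutes with $x\mapsto-x$. Using \eqref{eq:neg}, \eqref{eq:int} and \eqref{eq:mean}, we get
\begin{align*}
\var_t(P_{r_0,t}u)^{1/2}&\ge\E_t[\sgn(m)P_{r_0,t}u]=2\,\E_t[\sgn(m)P_{r_0,t}\chi_{v_0}]\\
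&\ge e^{o(\theta^2)}\,\E[\psi(v_0+w_0+\xi)]-O\big(e^{-R\theta^2/2}\big).
\end{align*}
By a Gaussian shift and Jensen's inequality,
$$\E[\psi(v_0+w_0+\xi)]=e^{3w_0^2/2}\,\E\big[e^{-\kappa(2w_0+\xi)^2}\big]\ge e^{3w_0^2/2-\kappa(4w_0^2+1)} .$$
The term $O(e^{-R\theta^2/2})$ is negligible in comparison. Altogether,
$$\theta^2\ \ge\ \log\Lambda(M)\ \ge\ (1-8\kappa)\,w_0^2-2\kappa-o(\theta^2).$$
For $\kappa$ small in terms of $\ell$ and $\theta_0$, this contradicts \eqref{eq:lag}. This proves \eqref{eq:claim}, and hence (ii).
\medskip

For (iii), let $K^*=\frac{\sqrt6}8\frac n\omega\log\frac1\omega$, which is the right side of \eqref{eq:main}. The function bounding $M_t$ in (i) has integral at most $(1+\alpha)K^*+O(n/\omega)$, and it has continuous majorants with nearly the same integral. The integral of $M^*$ in \eqref{eq:alloc} equals $(a_2-a_1)K^*$. Letting $\alpha\to0$, $a_1\to0$ and $a_2\to1$ gives \eqref{eq:main}.

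Now suppose that $\int M_t\,dt\sim K^*$. By (ii), the two ranges on either side of $[1+\omega^{a_2},1+\omega^{a_1}]$ together take at least $(a_1+1-a_2-o(1))K^*$ moves. This leaves at most $(a_2-a_1+o(1))K^*$ for the range itself.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:rest}}

All upper bounds follow from Theorem \ref{thm:main}\,(i), since $\omega\asymp n^{-1/2}$. For the lower bounds, let $\Lambda(M)\le e^{\theta^2}$.

Suppose that $\beta<1$ and $k:=\int_0^\beta M_t\,dt\le n/10$. Let $x_\pm$ be the two constant configurations, and $u$ the indicator of $x_+$. The number of proposed moves is Poisson with mean $k$, so
$$P_{0,\beta}u(x_+)\ge e^{-k},\qquad P_{0,\beta}u(x_-)\le e^{-k}\sum_{j\ge n}\frac{k^j}{j!}\le\tfrac12e^{-k} .$$
Hence $\var_\beta(P_{0,\beta}u)\ge\frac18e^{-2k}\mu_\beta(x_+)$, while $\var_0(u)\le\mu(x_+)$. Moreover $\mu_\beta(x_+)/\mu(x_+)=e^{\beta n/2}/Z_\beta$, and
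$$Z_\beta=\E\big[\cosh^n(\sqrt{\beta/n}\,\xi)\big]\le(1-\beta)^{-1/2} .$$
Thus $k\ge\beta n/4-O(1)$. In any case, $\int_0^\beta M_t\,dt\ge cn$.

Suppose now that $\beta\ge1$. Apply Theorem \ref{thm:lower} with $u=m$, $s=1-Ln^{-1/2}$ and $t=1$. By Lemma \ref{lem:static}\,(i),
$$\var_1(m)\ge cn^{-1/2},\qquad\var_s(m)\le CL^{-1}n^{-1/2},$$
with $c,C$ independent of $L$. Fix $L$ so large that $e^{\theta^2}\var_s(m)\le\frac14\var_1(m)$. For $r\in[s,1]$, \eqref{eq:rates} gives
$$|\LL_rm|\le\frac Cn\Big((1-r)|m|+|m|^3+\frac1n\Big),$$
so $\|\LL_rm\|_r=O(n^{-7/4})$ by Lemma \ref{lem:static}\,(i). Therefore $\int_s^1M_r\,dr\ge cn^{3/2}$. The interval has length $Ln^{-1/2}$, so also $\max_tM_t\ge cn^2$.\hfill$\square$

\end{document}
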